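# ProtoNN on Gaussian Mixtures: Joint Training Converges to the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

ProtoNN (Gupta et al., 2017) builds small classifiers by learning a sparse projection, a few prototypes and their label vectors together. Its convergence theorem treats two Gaussians with infinite data, and freezes the projection and the labels. We analyze the training of all three parameters, with one prototype per class and a diagonal label matrix. For a fixed projection and any number of classes, the prototypes converge linearly to the global optimum from every starting point. For two balanced classes, at any separation and with any common covariance, every stationary point of the joint objective with a nonzero projection is a global minimizer and is exactly the Bayes classifier. Finally, alternating mini-batch gradient descent with hard thresholding learns a one-dimensional projection jointly with the other parameters at a linear rate. For fixed conditioning and confidence, it reaches excess error $\epsilon$ from $O(k^*\log(ed/k^*)/\epsilon)$ samples, where $k^*$ is the sparsity of the Bayes direction.

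## 1. Introduction

A classifier that runs on a microcontroller has to fit in a few kilobytes. ProtoNN meets such budgets by minimizing a non-convex loss over a projection $W$, prototypes $B$ and label vectors $Z$, under sparsity constraints.

The main theorem of Gupta et al. (2017) concerns equally likely classes $\mathcal N(\mu_\pm,I)$ in $\mathbb R^d$, with $W=I$, $Z=I$ and infinite data. Write $\bar\mu=\mu_+-\mu_-$, $D=\|\bar\mu\|$ and $\Delta=b_+-\mu_+$. Suppose that, for some $\alpha,\delta_0>0$,
$$\Delta^T\bar\mu\ge-\tfrac{1-\delta_0}{2}D^2,\qquad d\ge 8(\alpha-\delta_0)D^2,\qquad \|\Delta\|\ge 8De^{-\alpha D^2/4}.\tag{1}$$
The theorem states that a suitable gradient step then multiplies $\|\Delta\|^2$ by at most $1-0.01e^{-\alpha D^2/4}$.

This leaves three gaps. a) *Locality and speed*: the prototype must start on the correct side, it is followed only to a ball, and a small ball forces a slow rate. b) *Frozen parameters*: $W$ and $Z$ are not trained, and the joint problem is explicitly left open. c) *Infinite data*: sampling and hard thresholding are only sketched.

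We address these gaps using three ideas:

a) *Hidden convexity*: once its label weight is optimized, the loss of a prototype is an increasing function of a strongly convex function. This gives global convergence. For $W=I$ the contraction factor is $1-3/(3+D^2)$ (Theorem 1).

b) *A rank identity*: the stationarity equation for $W$ equates a matrix of the same rank as $W$ with a matrix of rank at most one. This determines all stationary points of the joint problem (Theorem 2).

c) *A sparse error bound*: on a region that the iterates never leave, a few coordinates of the gradient control the distance to the optimum. This gives a finite-sample guarantee for joint training with hard thresholding, which is our main result (Theorem 3).

We also sharpen the earlier theorem in its own setting, with $W$ and $Z$ frozen (Proposition 1).

## 2. Related Works

The closest work is Gupta et al. (2017). Besides the theorem above, they prove strong convexity in $B$ near the means, again with $W$ and $Z$ frozen. We know of no later convergence theorem for this objective. Other relevant work falls into three groups.

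The first group studies prototype and kernel models. Biehl et al. (2007) describe the high-dimensional dynamics of learning vector quantization on Gaussian mixtures. Biehl et al. (2009) show that relevance-matrix updates single out one direction. Chen et al. (2023) prove that global minimizers in kernel feature learning have low rank, and our use of Jensen's inequality to remove irrelevant directions is familiar from that literature. Javanmard et al. (2020) prove global convergence for radial basis networks as the number of units grows. Theorem 2 instead describes every stationary point of a model with two units.

The second group studies Gaussian classification by other methods. Cai & Zhang (2019) show that the minimax excess error of sparse discriminant analysis from $N$ samples has order $k^*\log d/N$, for fixed separation and conditioning and $\log d\asymp\log(d/k^*)$. Buna et al. (2026) obtain minimax rates for early-stopped logistic regression. Tikhomirov (2026) shows that deep networks reach error $\epsilon$ at separation of order $\sqrt{\log(1/\epsilon)}$. Our statistical rate is therefore known to be achievable. The new point is that non-convex ProtoNN training achieves it.

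The third group supplies our tools. Eliminating linear parameters is the variable projection method of Golub & Pereyra (1973). The resulting objective is a form of Cauchy–Schwarz divergence, which has closed forms for Gaussian mixtures (Kampa et al., 2011). Thresholding to an enlarged support follows Jain et al. (2014). We replace their restricted strong convexity by an error bound in the sense of Luo & Tseng (1993). Geometrically growing batches follow Friedlander & Schmidt (2012).

## 3. Problem Formulation

There are $L$ classes. Class $c$ has probability $\pi_c>0$, indicator $y_c$, and features $x\sim\mathcal N(\mu_c,\Sigma)$ with $\Sigma\succ0$. The model has a projection $W\in\mathbb R^{\hat d\times d}$, one prototype $b_c\in\mathbb R^{\hat d}$ per class, and labels $Z=\mathrm{diag}(z_1,\dots,z_L)$. It predicts the class that maximizes $z_cK_c(x)$, where
$$K_c(x)=\exp\left(-\tfrac12\|Wx-b_c\|^2\right).$$
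Other bandwidths are obtained by rescaling $W$ and $B$.

In the *binary model* the classes are $\pm$, with $\pi_\pm=\frac12$ and $\bar\mu\ne0$. We put
$$\theta=\Sigma^{-1}\bar\mu,\qquad D^2=\bar\mu^T\theta,\qquad k^*=\|\theta\|_0 .$$
The Bayes classifier is the sign of $\theta^T\big(x-\frac{\mu_++\mu_-}2\big)$. *Excess error* means misclassification probability minus that of the Bayes classifier.

**Training Objective:** Let $P_c=\mathbb E[y_cK_c]$ and $Q_c=\mathbb E[K_c^2]$. The ProtoNN risk is
$$\mathcal R(Z,B,W)=\sum_c\mathbb E(y_c-z_cK_c)^2=1-\sum_c\left(2z_cP_c-z_c^2Q_c\right).$$
The only stationary value of $z_c$ is its minimizer $P_c/Q_c>0$. Define $G_c=\log(\pi_cQ_c/P_c^2)$. At the optimal labels,
$$\mathcal R=1-\sum_c\pi_ce^{-G_c},\qquad \nabla_{B,W}\mathcal R=\sum_c z_cP_c\,\nabla_{B,W}G_c.\tag{2}$$
Hats denote the same quantities computed on a mini-batch. They also satisfy (2).

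In the binary model, a diagonal $Z$ corresponds to ProtoNN's constraint $\|Z\|_0\le2$. Up to swapping prototypes, any other feasible $Z$ has a zero row or a zero column. A zero row costs $\mathbb Ey_c^2=\frac12$. With a zero column, the risk is at least $1-\sum_c(\mathbb E[y_cK])^2/\mathbb EK^2\ge\frac12$ by Cauchy–Schwarz. Neither case beats the constant predictor, whose risk is $\frac12$.

## 4. Algorithm

We study the following version of ProtoNN's alternating scheme. The operator $HT_k$ keeps $k$ entries of largest magnitude and sets the others to zero.

> **Algorithm 1**
>
> **Input:** initial $B,W$; sparsity $k$; step $\eta$; counts $T,H$; batch sizes $n_0,\dots,n_T$.
>
> For $t=0,\dots,T$:
>
> 1. Repeat $H$ times: draw $n_t$ fresh points and, for each $c$, perform
>    - *Z-step:* $z_c\leftarrow\hat P_c/\hat Q_c$;
>    - *B-step:* $b_c\leftarrow b_c-\frac{\eta}{z_c\hat P_c}\nabla_{b_c}\hat{\mathcal R}$.
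> 2. Draw $n_t$ fresh points and perform a Z-step. If $t<T$, also perform
>    - *W-step:* $W\leftarrow HT_k\Big(W-\frac{\eta}{\sum_cz_c\hat P_c}\nabla_W\hat{\mathcal R}\Big)$.
>
> **Output:** $Z,B,W$.

A batch that misses a class is skipped.

**Step-size:** Unlike the original implementation, Algorithm 1 refits the labels before every gradient step and normalizes steps by a batch statistic. By (2), the B-step is a gradient step of size $\eta$ on $\hat G_c$. The W-step uses a convex combination of the gradients $\nabla_W\hat G_c$.

**Initialization:** The prototypes start at the projected sample means of their classes. For $\hat d=1$, the projection starts at a small multiple of a unit vector. This vector is either the normalized, hard-thresholded difference of the sample means, or uniformly random. Appendix 6.6 gives the scale.

## 5. Analysis

We first fix the projection and use population quantities. All proofs are in Appendix 6. Put
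$$V=W\Sigma W^T,\qquad S=(I+2V)^{-1},\qquad A=(I+V)^{-1}-S=V(I+V)^{-1}S .$$

**Theorem 1.** *Let the number of classes, their probabilities and their means be arbitrary. Fix $W$ of full row rank, and let*
$$\beta_0=2\lambda_{\min}(A),\qquad \beta_1=2\lambda_{\max}(A)+\max_{c,l}\|SW(\mu_c-\mu_l)\|^2 .$$
*Then $\mathcal R$ has a unique stationary point $(Z^*,B^*)$, which is its global minimizer. From any $B$, a population Z-step followed by a B-step with $\eta=1/\beta_1$ gives*
$$\|b_c'-b_c^*\|\le(1-\beta_0/\beta_1)\,\|b_c-b_c^*\|\quad\text{for all }c.$$
*In the binary model with $W=\Sigma=I$, the factor is $1-3/(3+D^2)$. In that case $\|b_\pm^*-\mu_\pm\|\le2De^{-D^2/3}$, and the limit is the Bayes classifier.*

None of the conditions in (1) is needed. Since Theorem 1 trains the labels, we also give a direct comparison in which they stay frozen.

**Proposition 1.** *In the binary model with $W=\Sigma=I$ and $Z=I$, let $b_+'=b_+-P_+^{-1}\nabla_{b_+}\mathcal R$ and $c_d=(2/3)^{1+d/2}$.*

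*a) If $d\ge2$ and (1) holds, then*
$$\|b_+'-\mu_+\|\le c_d\big(2+\tfrac18e^{d/32}\big)\|b_+-\mu_+\|\le0.95\,\|b_+-\mu_+\|.$$

*b) If $d\ge8$, the update maps the half-space $\{b:\|b-\mu_+\|\le\|b-\mu_-\|\}$ into itself. It is a contraction there with factor $7c_d<1$, and its fixed point is the global minimizer.*

The condition $d\ge2$ in a) cannot be dropped (Appendix 6.2). Next, we let all three parameters vary.

**Theorem 2.** *Consider the binary model with any $d,\hat d\ge1$. There is a number $v^*>0$, depending only on $D$, such that the following hold with $w^*=\sqrt{v^*}\,\theta/D$.*

*a) $\mathcal R$ attains its minimum over $(Z,B,W)$. Every stationary point with $W\neq0$ is a global minimizer, has $W=uw^{*T}$ for a unit vector $u$, and is the Bayes classifier.*

*b) At every stationary point with $W=0$, the risk is $\frac12$ and the Hessian has a negative eigenvalue.*

Thus one projected dimension suffices, and we now take $\hat d=1$ and $W=w^T$. There are then exactly two global minimizers, related by $(w,B)\mapsto(-w,-B)$. We collect the parameters in $\vartheta=(w,b_+,b_-,\log z_+,\log z_-)$.

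Let $\Lambda\ge2$ satisfy
$$\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\qquad\|\mu_\pm\|\le\Lambda,\qquad\|\bar\mu\|\ge1/\Lambda.\tag{3}$$
We ask that the starting point satisfy
$$\|w_0\|_0\le k,\quad\|w_0\|\ge\tfrac1\Lambda,\quad\min_{Z,B}\mathcal R(Z,B,w_0)\le\tfrac12-\tfrac1\Lambda,\quad|b_\pm-w_0^T\mu_\pm|\le1.\tag{4}$$
So $w_0$ need not be near the optimum. It only has to allow some improvement on the constant predictor. Every direction not orthogonal to $\bar\mu$ does so at a small enough scale.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For each $\Lambda\ge2$ there are $\eta,\kappa\in[\Lambda^{-C},\frac12]$ and $H,n_*\le\Lambda^C$, depending only on $\Lambda$, for which the following holds.*

*Assume the binary model, (3), (4), and $\min\{d,\Lambda^Ck^*\}\le k\le d$. Let $T\ge0$, $\delta\in(0,1)$ and $\rho=1-\kappa$. Run Algorithm 1 with*
$$n_t=\left\lceil\frac{n_*(T+1-t)^2\,k\log(ed/k)}{\delta\rho^t}\right\rceil,$$
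*and let $N$ be the total number of samples. With probability at least $1-\delta$, there is a global minimizer $\vartheta^*$ such that the output $\vartheta$ satisfies*
$$\|\vartheta-\vartheta^*\|^2+\text{excess error}\ \le\ \Lambda^C\rho^T\ \le\ \Lambda^{2C}\,\frac{k\log(ed/k)}{\delta N}.$$

The rate $\rho$ does not depend on $d$, and $1/\kappa$ is at most polynomial in the separation. The initializations of Section 4 remove assumption (4).

**Corollary 1.** *Assume only the binary model and (3), and let $\epsilon,\delta\in(0,1)$. With suitable parameters, Algorithm 1 reaches excess error $\epsilon$ with probability at least $1-\delta$ in either of the following ways.*

*a) From the thresholded mean difference, it uses $\Lambda^{O(1)}k^*$ nonzero weights, $\Lambda^{O(1)}\log(2/\epsilon)$ steps, and $\Lambda^{O(1)}k^*\log(ed/k^*)/(\epsilon\delta)$ samples.*

*b) From a uniformly random direction, with $k=d$, it uses time and samples polynomial in $\Lambda,d,1/\epsilon,1/\delta$.*

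For fixed $\Lambda$ and $\delta$, part a) has the minimax order found by Cai & Zhang (2019). It assumes sparsity of the Bayes direction only, so the means may be dense.

**Remark 1.** *The exponent $C$ is large and we have not optimized it. The results do not cover dense label matrices or several prototypes per class. Theorems 2 and 3 use the symmetry of two balanced classes.*

## 6. Appendix: Proofs

### 6.1. Proof of Theorem 1

Completing the square gives, for $j>0$,
$$\mathbb E[K_c^j\mid\text{class }l]=\det(I+jV)^{-1/2}\exp\left(-\tfrac j2(b_c-W\mu_l)^T(I+jV)^{-1}(b_c-W\mu_l)\right).\tag{5}$$
Let $\Delta=b_c-W\mu_c$, $a_l=W(\mu_c-\mu_l)$, and $h(V)=\log\det(I+V)-\frac12\log\det(I+2V)\ge0$. Applying (5) with $j=1,2$,
$$G_c=h(V)+\Delta^TA\Delta+\log\sum_l\frac{\pi_l}{\pi_c}\exp\left(-2a_l^TS\Delta-a_l^TSa_l\right).$$

The Hessian in $b_c$ is $2A+4\,\mathrm{Cov}(Sa_l)$, where $l$ is drawn with probability proportional to its summand. A random variable with range of length $R$ has variance at most $R^2/4$. Hence $\beta_0I\preceq\nabla_{b_c}^2G_c\preceq\beta_1I$ everywhere, and $\beta_0>0$ because $V\succ0$.

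By (2), the stationary point is unique and is the global minimizer. The update is $b_c\mapsto b_c-\beta_1^{-1}\nabla_{b_c} G_c$. Its Jacobian has norm at most $1-\beta_0/\beta_1$, which proves the contraction.

In the binary model, set
$$a=W\bar\mu,\qquad \Delta_+=b_+-W\mu_+,\qquad \Delta_-=W\mu_--b_- .$$
Then $G_\pm=G(W,\Delta_\pm)$ for the single function
$$G(W,\Delta)=h(V)+\Delta^TA\Delta+\ell\left(2a^TS\Delta+a^TSa\right),\qquad\ell(u)=\log(1+e^{-u}).\tag{6}$$
Define
$$p=\big(1+e^{2a^TS\Delta+a^TSa}\big)^{-1},\qquad\xi=(I+V)^{-1}\Delta,\qquad\sigma=Sa .$$
Then
$$\nabla_\Delta G=0\iff A\Delta=p\sigma\iff V\xi=pa.\tag{7}$$

For $W=\Sigma=I$ we have $A=I/6$ and $S=I/3$, so $\beta_0/\beta_1=3/(3+D^2)$. Equation (7) gives $\Delta_+=\Delta_-=2p\bar\mu$, and therefore $p\le e^{-D^2/3}$. The prototypes are $\mu_\pm\pm2p\bar\mu$, and $z_+=z_-$ by symmetry. This is the Bayes classifier. ∎

### 6.2. Proof of Proposition 1

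Let $\Delta=b_+-\mu_+$ and $\omega=e^{-(2\Delta^T\bar\mu+D^2)/3}$. By (5),
$$P_+=\tfrac12\,2^{-d/2}e^{-\|\Delta\|^2/4},\qquad Q_+=\tfrac12\,3^{-d/2}\big(e^{-\|\Delta\|^2/3}+e^{-\|\Delta+\bar\mu\|^2/3}\big).$$
Differentiating $Q_+-2P_+$ shows that the update sends $\Delta$ to
$$\Psi(\Delta)=c_d\,e^{-\|\Delta\|^2/12}\big[\Delta+\omega(\Delta+\bar\mu)\big].$$

a) By (1), $\omega\le e^{-\delta_0D^2/3}$ and $\|\Delta\|\ge8De^{-\delta_0D^2/4-d/32}$. So $\omega\le1$ and $\omega D\le\frac18e^{d/32}\|\Delta\|$, which gives the first inequality. The factor decreases with $d$ and is below $0.95$ at $d=2$.

b) The half-space is $\{\Delta^T\bar\mu\ge-D^2/2\}$, and $\omega\le1$ on it. There $\Psi(\Delta)=\gamma_1\Delta+\gamma_2\bar\mu$ with $\gamma_1\in(0,1)$ and $\gamma_2>0$, so the half-space is invariant.

The map $\Delta\mapsto e^{-\|\Delta\|^2/12}\Delta$ has Jacobian norm at most 1. The other term of $\Psi/c_d$ is $e^{\|\Delta\|^2/4-u/3}(\Delta+\bar\mu)$, where $u=\|\Delta+\bar\mu\|^2\ge\|\Delta\|^2$. Its Jacobian norm is at most
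$$e^{-u/12}(1+7u/6)\le14e^{-13/14}<6 .$$
So $\Psi$ is $7c_d$-Lipschitz on the half-space, and $7c_8<1$.

The function $Q_+-2P_+$ is negative at $\Delta=0$ and vanishes at infinity, so it has a global minimizer. Reflecting an outside point into the half-space preserves $Q_+$ and increases $P_+$. The minimizer therefore lies in the half-space and is the fixed point. ∎

For $d=1$, take $\Delta=8\bar\mu$ and $\alpha=\delta_0=\frac12$, so that (1) holds. As $\bar\mu\to0$, we have $\Psi(\Delta)/\Delta\to17c_1/8>1$. At small separation, every gradient step therefore moves away from $\mu_+$.

### 6.3. The objective at optimal prototypes

Suppose (7) holds. Then $\nu:=S\Delta=\xi-p\sigma$. Differentiating (6) in $V$ and $a$ gives
$$\begin{aligned}\nabla_VG&=A-\xi\xi^T+2\nu\nu^T+2p(\sigma\nu^T+\nu\sigma^T+\sigma\sigma^T)=A+\xi\xi^T+2p(1-p)\sigma\sigma^T,\\ \nabla_aG&=-2p(\nu+\sigma)=-2p\big(\xi+(1-p)\sigma\big).\end{aligned}\tag{8}$$

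Now let $\hat d=1$ and $w\neq0$. Write
$$v=w^T\Sigma w,\qquad s=\frac1{1+2v},\qquad q=\frac{a^2}v\in[0,D^2].$$
By (7), the minimizer of $G(w,\cdot)$ is $\Delta^*(w)=(1+v)pa/v$. Substituting it into the definition of $p$ gives
$$\log\frac{1-p}p=q\big[(1+s)p+sv\big]=q\big[p+\tfrac12-s(\tfrac12-p)\big].\tag{9}$$
This has a unique solution $p=p(v,q)$, which lies in $(0,\frac12]$. In particular the bracket lies in $[0,1]$.

The minimum value depends only on $(v,q)$, so we write
$$g(w)=\min_\Delta G(w,\Delta)=\phi(v,q).$$
By (2), $\min_{Z,B}\mathcal R=1-e^{-g(w)}$. Also $\phi(v,0)=h(v)+\log2$. Define
$$F(v,q)=\frac{v(1+2v)}{1+v}-q\,p(1-p).$$

**Lemma 1.** *For $v,q>0$:*

*(i) $\partial_v\phi=s^2F$ and $\partial_q\phi=-p\big(p+(1-p)sv\big)\in[-\frac12,0)$.*

*(ii) $\partial_vF\ge1$ and $|\partial_qF|\le1+q$.*

*(iii) If $qv\le1$, then $F\le2v-\min\{\frac12,\frac q{44}\}$.*

*(iv) $\phi\le\log2+\frac{v^2}2-\frac1{16}\min\{q,1\}$.*

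*Proof.* (i) Use the envelope theorem and (8), with $a=\sqrt{qv}$, $\xi=pa/v$ and $\sigma=sa$. The identity $\partial_q\phi=\frac a{2q}\partial_aG$ gives the second formula. For the first,
$$\partial_v\phi=\partial_VG+\tfrac a{2v}\partial_aG=A-qp(1-p)s(1-2sv)=s^2F .$$

(ii) The right side of (9) minus the left side has $p$-derivative at least 4, nonnegative $v$-derivative, and $q$-derivative in $[0,1]$. So $\partial_vp\le0$ and $|\partial_qp|\le\frac14$. The claims follow because $p\le\frac12$ and the first term of $F$ has derivative $2-(1+v)^{-2}\ge1$.

(iii) If $qp\le1$, the right side of (9) is at most $2qp+qv\le3$, so $p>\frac1{22}$. In all cases, then, $qp\ge\min\{1,q/22\}$. Now use $1-p\ge\frac12$.

(iv) For $q\le1$, (9) gives $p\ge\frac1{1+e}>\frac14$, so $\partial_q\phi\le-\frac1{16}$. Integrate from $q=0$, and use $h(0)=0$ and $h'(v)=A\le v$. ∎

By Lemma 1, $F(\cdot,D^2)$ is strictly increasing and negative near $0$. It is positive for $v>D^2/4$. Let $v^*$ be its unique zero. Then $v^*$ minimizes $\phi(\cdot,D^2)$, and $\phi(v^*,D^2)<\log2$ by (iv). Since $\phi$ strictly decreases in $q$, the minimizers of $g$ are exactly $\pm w^*$.

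### 6.4. Proof of Theorem 2

Invertible linear changes of parameters preserve stationary points and Hessian signatures. We may therefore assume $\Sigma=I$ and use the coordinates $(Z,W,\Delta_+,\Delta_-)$.

*The minimum value.* Write $x=x_1\bar\mu/D+x^\perp$ with $x^\perp\perp\bar\mu$. Then $x^\perp$ is Gaussian and independent of $(x_1,y)$. By Jensen's inequality, replacing $K_c$ by $\mathbb E[K_c\mid x_1]$ does not increase the risk.

If $W\bar\mu=0$, the new features are constant and the risk is at least $\frac12$. Otherwise, the Gaussian integral in (5) shows that they have the form $C_c\exp(-\frac12(\gamma x_1-\tilde b_c)^2)$, with the same $\gamma>0$ for both classes. The risk is then at least $1-e^{-\phi(\gamma^2,D^2)}$. Hence
$$\min\mathcal R=1-e^{-\phi(v^*,D^2)}<\tfrac12,$$
and this value is attained with $W=uw^{*T}$ for any unit vector $u$.

*Stationary points with $W\ne0$.* At a stationary point, (2) applies and both $\Delta_\pm$ satisfy (7). The function $G(W,\cdot)$ depends only on the component of $\Delta$ in the range of $W$, and is strictly convex there. So $\Delta_+$ and $\Delta_-$ share this component. The two classes therefore have the same values of $G$ and $p$.

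Let $\mu_\perp$ be the component of $\bar\mu$ orthogonal to the rows of $W$. Equation (7) reads $W(W^T\xi_\pm-p\bar\mu)=0$, so $W^T\xi_\pm-p\bar\mu=-p\mu_\perp$. Also
$$\nabla_WG=2(\nabla_VG)W+(\nabla_aG)\bar\mu^T .$$
Put $\bar\xi=(\xi_++\xi_-)/2$. By (8), stationarity in $W$ becomes
$$AW-p\,\bar\xi\mu_\perp^T+p(1-p)\,\sigma\,(2W^T\sigma-\bar\mu)^T=0.\tag{10}$$

Multiply (10) on the right by $W^T$. Since $2V\sigma-a=-\sigma$, we obtain
$$AV=p(1-p)\,\sigma\sigma^T.\tag{11}$$
The left side has the same rank as $W$. Thus $W$ has rank one and $a\ne0$.

Next, multiply (10) by $V$ on the left and by $\mu_\perp$ on the right:
$$p\,\|\mu_\perp\|^2\,\big(pI+(1-p)VS\big)a=0 .$$
The matrix in parentheses is positive definite, so $\mu_\perp=0$. Therefore $W=\sqrt v\,u\bar\mu^T/D$ for some $v>0$ and unit vector $u$.

Components of $b_c$ orthogonal to $u$ multiply $K_c$ by a constant, which the optimal $z_c$ cancels. So we are in the scalar case. There (11) says $F(v,D^2)=0$, and hence $v=v^*$. The prototypes and labels are optimal for this $W$, so the point is a global minimizer.

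Along $u$ we have $b_\pm=w^{*T}\mu_\pm\pm\Delta^*$ with $\Delta^*>0$, and the two effective labels are equal. This is the Bayes classifier.

*Stationary points with $W=0$.* Let $\bar{\mathcal R}=\min_Z\mathcal R$. On $\{W=0\}$, for all $\Delta_\pm$, (2) and (6) give
$$\bar{\mathcal R}=\tfrac12,\qquad \nabla_W\bar{\mathcal R}=-\tfrac14(\Delta_++\Delta_-)\bar\mu^T .$$
The Hessian of $\bar{\mathcal R}$ thus has a zero block in $(\Delta_+,\Delta_-)$ and a nonzero mixed block. It is therefore indefinite. At a stationary point it is the restriction of the Hessian of $\mathcal R$ to the tangent space of the graph of the optimal $Z$. This proves b). ∎

### 6.5. Proof of Theorem 3

We write $X\lesssim Y$ if $X\le\Lambda^{C'}Y$ for an absolute constant $C'$. Since $\Lambda\ge2$, this absorbs numerical factors. By (3), $\Lambda^{-3}\le D^2\le4\Lambda^3$. Define
$$\mathcal E(w)=g(w)-g(w^*),\qquad \mathrm{dist}(w)=\min_\pm\|w\mp w^*\|,\qquad\|u\|_*=\max_{|J|\le3k}\|u_J\|.$$
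Let $b_\pm^*(w)=w^T\mu_\pm\pm\Delta^*(w)$ be the optimal prototypes. Derivatives of $G_c$ are now taken in the coordinates $(w,b_c)$.

Set $\tau=1/(2\Lambda)$ and $r=1/(24\Lambda^2)$, and let
$$\Omega=\{w:\|w\|\ge r,\ g(w)\le\log2-\tau\}.$$
By (4), $g(w_0)\le\log2-\log(1+2/\Lambda)\le\log2-2\tau$. In particular $w_0\in\Omega$.

Suppose $w\ne0$ and $g(w)\le\log2-\tau$. All three terms of (6) are nonnegative, and $\phi\ge\log2-q/2$ by Lemma 1(i). Hence
$$h(v)\le\log 2,\qquad v<7,\qquad A\Delta^{*2}\le\log2,\qquad q\ge1/\Lambda.\tag{12}$$
If also $\|w\|\le2r$, then $v\le1/(144\Lambda^3)$, and Lemma 1(iii) gives $F\le-1/(60\Lambda)$. Since $q$ is invariant under scaling of $w$,
$$w^T\nabla g(w)=2vs^2F\le-\frac{\|w\|^2}{60\Lambda^2}\le-\frac r3\|w\|^2.\tag{13}$$
As $\nabla g(w^*)=0$, it follows that $\|w^*\|>2r$ and $\pm w^*\in\Omega$.

**Smoothness.** The annulus $\mathcal A=\{r/2\le\|w\|\le3\Lambda\}$ contains the $r/2$-neighborhood of $\Omega$. On $\mathcal A$ we have $v\gtrsim1$ and $v,|a|,|\Delta^*|\lesssim1$. Moreover,
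$$2A\le\partial_b^2G_c\le2A+a^2\quad\text{for all }b,\qquad A\gtrsim1 .$$

Formula (6) depends on $(w,b_c)$ only through $v$, $a$ and $\Delta_c$. Its denominators are at least 1, and $|\ell'|,|\ell''|\le1$. So its first and second derivatives have operator norm $\lesssim1$ when $w\in\mathcal A$ and $|b_c-b_c^*(w)|\le1$. Implicit differentiation gives
$$\nabla b_c^*=-\frac{\partial_b\nabla_wG_c}{\partial_b^2G_c},\qquad \nabla^2g=\nabla_w^2G_c+(\partial_b\nabla_wG_c)(\nabla b_c^*)^T .$$

We can thus fix $M$, depending only on $\Lambda$, with $4/r^2\le M\lesssim1$, such that on $\mathcal A$
$$\tfrac1M\le\partial_b^2G_c\le M,\qquad|\Delta^*|,\ \|\nabla b_c^*\|,\ \|\nabla g\|,\ \|\nabla^2g\|\le M,\qquad\|\partial_b\nabla_wG_c\|\le M.\tag{14}$$
The last bound is for $|b_c-b_c^*(w)|\le1$. Consequently
$$\mathcal E(w)\le M\,\mathrm{dist}(w)^2\quad\text{on }\Omega.\tag{15}$$
This follows from Taylor's theorem if $\mathrm{dist}(w)\le r/2$, and from $\mathcal E\le1$ otherwise.

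**Lemma 2 (error bound).** *There is $\lambda\in(0,1]$, depending only on $\Lambda$, with $\lambda\gtrsim1$ and the following property. For all $w\in\Omega$ and $J\supseteq\mathrm{supp}(w)\cup\mathrm{supp}(\theta)$,*
$$\|(\nabla g(w))_J\|\ge\lambda\,\mathrm{dist}(w).$$

*Proof.* Since $g$ is even, assume $a>0$. Let $\varepsilon=\|(\nabla g(w))_J\|$. From $w^T\nabla g=2vs^2F$ we get $|F|\lesssim\varepsilon$. If $|F|\ge v/2$, then $\varepsilon\gtrsim1\gtrsim\mathrm{dist}(w)$ and we are done.

Otherwise $qp(1-p)\ge v/2$, and Lemma 1(i) gives $|\partial_q\phi|\ge sv^2/(2q)\gtrsim1$. The vector $u=\theta-(a/v)w$ is supported in $J$ and satisfies
$$w^T\Sigma u=0,\qquad \bar\mu^Tu=u^T\Sigma u=D^2-q .$$
Hence
$$u^T\nabla g=2\sqrt{q/v}\,(u^T\Sigma u)\,\partial_q\phi .$$
It follows that $\|u\|\lesssim\varepsilon$, and so $D^2-q\le D\sqrt{u^T\Sigma u}\lesssim\varepsilon$. By Lemma 1(ii),
$$|v-v^*|\le|F(v,D^2)|\le|F(v,q)|+(1+D^2)(D^2-q)\lesssim\varepsilon .$$

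Finally, $w=\sqrt{v/q}\,(\theta-u)$ and $w^*=\sqrt{v^*/D^2}\,\theta$. Each of $v,v^*,q,D^2$ is both $\lesssim1$ and $\gtrsim1$. Therefore $\|w-w^*\|\lesssim\varepsilon$. ∎

Now fix
$$\eta=\frac r{8M^2},\qquad\kappa=\frac{\eta\lambda^2}{576M}.$$
For $C$ large enough, the hypothesis on $k$ gives $k=d$ or $\sqrt{k^*/k}\le\eta\lambda/2$.

**Lemma 3 (one thresholded step).** *Let $w\in\Omega$ be $k$-sparse, and let $\|\hat g-\nabla g(w)\|_*\le\zeta\le r^2/3$. Put $w'=HT_k(w-\eta\hat g)$ and $\chi=\|w'-w\|$. Then*
$$\chi\le4\eta M,\qquad\|w'\|\ge r,\qquad\chi^2\le4\eta\mathcal E(w)+8\eta^2\zeta^2,\qquad\mathcal E(w')\le(1-2\kappa)\mathcal E(w)+3\eta\zeta^2 .$$

*Proof.* Let $\tilde w=w-\eta\hat g$. Since $w'$ is a nearest $k$-sparse vector to $\tilde w$,
$$\langle\hat g,w'-w\rangle\le-\chi^2/(2\eta).$$
So $\chi\le2\eta(M+\zeta)\le4\eta M\le r/2$, and the segment from $w$ to $w'$ lies in $\mathcal A$. Using (14), $\eta\le1/(4M)$, and $\zeta\chi\le\chi^2/(8\eta)+2\eta\zeta^2$, we get
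$$0\le\mathcal E(w')\le\mathcal E(w)-\frac{\chi^2}{4\eta}+2\eta\zeta^2.\tag{16}$$
This proves the third claim.

If $\|w\|\ge2r$, then $\|w'\|\ge r$ because $\chi\le r/2$. If $r\le\|w\|\le2r$, then (13) and $\zeta\le r^2/3$ give $w^T\hat g\le0$. In that case
$$\|w'\|\ge\|\tilde w_{\mathrm{supp}(w)}\|\ge w^T\tilde w/\|w\|\ge\|w\|\ge r .$$

It remains to bound $\chi$ from below. Let $J_0=\mathrm{supp}(w)$, let $J_1$ be the $k$ retained coordinates, and let $J^*=\mathrm{supp}(\theta)$. Put $J=J_0\cup J_1\cup J^*$. Then
$$\eta\hat g_J=(w-w')-\tilde w_{J\setminus J_1}.$$
Every retained entry of $\tilde w$ is at least as large in magnitude as every discarded one. Since $|J_0\setminus J_1|\le|J_1\setminus J_0|$,
$$\|\tilde w_{J_0\setminus J_1}\|\le\|w'_{J_1\setminus J_0}\|\le\chi .$$
If $k<d$, then $|J^*\setminus J_1|/|J_1\setminus J^*|\le k^*/k$, so
$$\|\tilde w_{J^*\setminus J_1}\|\le\sqrt{k^*/k}\,\|w'_{J_1\setminus J^*}\|\le\tfrac{\eta\lambda}2\big(\mathrm{dist}(w)+\chi\big).$$
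If $k=d$, the left side is zero. In both cases
$$\eta\|\hat g_J\|\le3\chi+\tfrac{\eta\lambda}2\mathrm{dist}(w).$$

Lemma 2 gives $\|\hat g_J\|\ge\lambda\,\mathrm{dist}(w)-\zeta$. Thus $\frac{\eta\lambda}2\mathrm{dist}(w)\le3\chi+\eta\zeta$, and
$$\chi^2\ge\frac{\eta^2\lambda^2}{72}\mathrm{dist}(w)^2-\frac{\eta^2\zeta^2}9 .$$
Substituting in (16),
$$0\le\mathcal E(w')\le\mathcal E(w)-\frac{\eta\lambda^2}{288}\mathrm{dist}(w)^2+3\eta\zeta^2.\tag{17}$$
The last claim follows from (15). ∎

Taking $k=d$ and $\zeta=0$ in (17) also shows that
$$\mathrm{dist}(w)^2\lesssim\mathcal E(w)\quad\text{on }\Omega.\tag{18}$$

**Lemma 4 (one batch).** *There is an absolute constant $C_1$ for which the following holds. Fix $w\in\Omega$ and prototypes with $|b_c-b_c^*(w)|\le1+|\Delta^*(w)|$. Let $\zeta,\delta'\in(0,1]$, and draw*
$$n\ge\Lambda^{C_1}\,\frac{k\log(ed/k)}{\delta'\zeta^2}$$
*fresh points. With probability at least $1-\delta'$, for both classes,*
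$$\Big|\log\frac{\hat P_c/\hat Q_c}{P_c/Q_c}\Big|\le\zeta,\qquad|\partial_b\hat G_c-\partial_bG_c|\le\zeta,\qquad\|\nabla_w\hat G_c-\nabla_wG_c\|_*\le\zeta .$$

*Proof.* By the symmetry $(w,B)\mapsto(-w,-B)$, assume $a>0$. Then $\Delta_c\in[-1,2\Delta^*+1]$, and (12) gives $A\Delta_c^2\le8\log2+2A<7$. By (5),
$$\frac{\mathbb E[K_c^8\mid c]}{(\mathbb E[K_c\mid c])^8}\le(1+v)^4e^{28A\Delta_c^2}\lesssim1 .$$
The other projected mean is at distance $|\Delta_c+a|$ from $b_c$, and $(\Delta_c+a)^2\ge\Delta_c^2-1$. So the eighth moment under the other class is at most $e^4\,\mathbb E[K_c^8\mid c]$. Hence $\mathbb EK_c^8\lesssim P_c^8$.

Let $X_1=y_cK_c/P_c$, $X_2=K_c^2/Q_c$ and $U=w^Tx-b_c$. Since $Q_c\ge P_c^2$, we have $\mathbb EX_i=1$ and $\mathbb EX_i^4\lesssim1$. Writing $\hat{\mathbb E}$ for the batch average,
$$\frac{\hat P_c/\hat Q_c}{P_c/Q_c}=\frac{\hat{\mathbb E}X_1}{\hat{\mathbb E}X_2},\qquad\partial_b\hat G_c=2\frac{\hat{\mathbb E}[X_2U]}{\hat{\mathbb E}X_2}-2\frac{\hat{\mathbb E}[X_1U]}{\hat{\mathbb E}X_1}.\tag{19}$$
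The formula for $\nabla_w\hat G_c$ has $-Ux$ in place of $U$.

For a point of class $l$, write $x=x^\parallel+x^\perp$ with
$$x^\parallel=\mu_l+\Sigma w\,w^T(x-\mu_l)/v .$$
Then $x^\perp$ is a centered Gaussian vector with covariance at most $\Lambda I$, independent of $(y,w^Tx)$. The eighth moments of $U$ and $\|x^\parallel\|$ are $\lesssim1$. By Cauchy–Schwarz, the batch averages of $X_i$, $X_iU$ and $X_iUx^\parallel$ have mean squared error $\lesssim1/n$. Their expectations have norm $\lesssim1$.

Given the labels and projections in the batch, $\hat{\mathbb E}[X_iUx^\perp]$ is a centered Gaussian vector with covariance at most $(\Lambda/n)\hat{\mathbb E}[X_i^2U^2]\,I$.

For any centered Gaussian $\Gamma$ with covariance at most $\gamma^2I$, we have $\mathbb E\exp(\|\Gamma_J\|^2/(4\gamma^2))\le2^{k/2}$ when $|J|=k$. Summing over $J$ and applying Jensen's inequality gives
$$\mathbb E\|\Gamma\|_*^2\le12\gamma^2\log\Big(2^{k/2}\tbinom dk\Big)\le18\gamma^2k\log(ed/k).\tag{20}$$

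Thus every batch average in the three formulas has mean squared error $\lesssim k\log(ed/k)/n$, with vectors measured in $\|\cdot\|_*$. The denominators have mean 1. Markov's inequality and a union bound over these finitely many averages complete the proof. ∎

**The induction.** Set
$$\zeta_0=\min\Big\{\frac{r^2}3,\sqrt{\frac{\kappa\tau}{3\eta}}\Big\},\qquad\zeta_t=\zeta_0\rho^{t/2}.$$
Let $H$ be the least integer with $(1-\eta/M)^H\le\zeta_0/(8M^2)$. Then $\zeta_0\gtrsim1$ and $H\lesssim1$.

We apply Lemma 4 to each batch of round $t$, conditionally on the past. We use accuracy $\zeta_t/(4M^2)$ and failure probability $\delta/\big(2(H+1)(T+1-t)^2\big)$. The stated $n_t$ suffices for some $n_*\lesssim1$, and the failure probabilities sum to less than $\delta$. From now on, assume that the conclusion of Lemma 4 holds for every batch at which its hypotheses hold.

Let $\bar{\mathcal E}=\log2-\tau-g(w^*)$, which lies in $[\tau,1]$. We claim that at the start of round $t$,
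$$\|w_t\|\ge r,\qquad\mathcal E(w_t)\le\rho^t\bar{\mathcal E},\qquad|b_c-b_c^*(w_t)|\le\min\{1+|\Delta^*(w_t)|,\ 2M\rho^{t/2}\}.\tag{21}$$
The first two conditions imply $w_t\in\Omega$. For $t=0$, the claim follows from (4) and (14).

Assume (21) for $t$, and let $\varepsilon=|b_c-b_c^*(w_t)|$. By (14), a B-step replaces $\varepsilon$ by at most
$$\Big(1-\frac\eta M\Big)\varepsilon+\frac\eta M\cdot\frac{\zeta_t}{4M}.$$
This is a convex combination of $\varepsilon$ and a number below 1, so the hypothesis of Lemma 4 persists through the round. After $H$ steps,
$$|b_c-b_c^*(w_t)|\le\frac{\zeta_t}{2M}.\tag{22}$$

For both classes, the envelope theorem gives $\nabla_wG_c(w_t,b_c^*(w_t))=\nabla g(w_t)$. By (14), (22) and Lemma 4, each $\nabla_w\hat G_c$ is within $\zeta_t$ of $\nabla g(w_t)$ in the norm $\|\cdot\|_*$. The same holds for the convex combination used in the W-step. Lemma 3 now gives $\|w_{t+1}\|\ge r$ and
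$$\mathcal E(w_{t+1})\le(1-2\kappa)\rho^t\bar{\mathcal E}+\kappa\tau\rho^t\le\rho^{t+1}\bar{\mathcal E}.$$
It also gives $\|w_{t+1}-w_t\|\le\min\{4\eta M,\frac12\rho^{t/2}\}$. Hence
$$|b_c-b_c^*(w_{t+1})|\le\frac{\zeta_t}{2M}+M\|w_{t+1}-w_t\|\le\min\{1,\ 2M\rho^{(t+1)/2}\}.$$
This proves (21) for $t+1$.

**Parameter error.** By (18) and (21), $\mathrm{dist}(w_T)^2\lesssim\rho^T$. Let $\Theta(w)$ be the parameter vector formed by $w$ and its optimal prototypes and labels. The optimal label for given $(w,b_c)$ satisfies
$$\log(P_c/Q_c)=-G_c+\tfrac12\log(1+v)+\frac{\Delta_c^2}{2(1+v)} .$$
Its value and gradient are $\lesssim1$ in magnitude when $w\in\mathcal A$ and $|b_c-b_c^*(w)|\le1$. So (22) and Lemma 4 for the last batch give $\|\vartheta-\Theta(w_T)\|\lesssim\rho^{T/2}$.

The map $\Theta$ and its derivative also have norm $\lesssim1$ on $\mathcal A$. Let $\vartheta^*=\Theta(\pm w^*)$, with the sign nearer to $w_T$. Then $\|\Theta(w_T)-\vartheta^*\|\lesssim\mathrm{dist}(w_T)$. This follows from the derivative bound if $\mathrm{dist}(w_T)\le r/2$, and from boundedness otherwise. Hence $\|\vartheta-\vartheta^*\|^2\lesssim\rho^T$.

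**Excess error.** The model predicts the sign of $u^Tx+u_0$, where
$$u=(b_+-b_-)w,\qquad u_0=\log(z_+/z_-)-\tfrac12(b_+^2-b_-^2).$$
Since $\|\vartheta\|,\|\vartheta^*\|\lesssim1$, the pair $(u,u_0)$ is within distance $\lesssim\rho^{T/2}$ of its value $(u^*,u_0^*)$ at $\vartheta^*$. Also $\|u^*\|\ge(w^{*T}\bar\mu)\|w^*\|\gtrsim1$.

With $\Phi$ the standard normal distribution function, the misclassification probability is
$$\frac12\sum_\pm\Phi\Big(\mp\frac{u^T\mu_\pm+u_0}{\sqrt{u^T\Sigma u}}\Big).$$
By Theorem 2 it is minimized at $(u^*,u_0^*)$, so its gradient vanishes there. Its Hessian has norm $\lesssim1$ within distance $\|u^*\|/2$ of that point. Farther away, the excess error is at most 1. In both cases the excess error is $\lesssim\|(u,u_0)-(u^*,u_0^*)\|^2\lesssim\rho^T$.

**Sample count.** Since $\sum_{j\ge1}j^2\rho^{j-1}\le2/\kappa^3$,
$$N=(H+1)\sum_tn_t\lesssim\frac{k\log(ed/k)}{\delta\rho^T}.$$
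Taking $C$ larger than all the implied exponents completes the proof. ∎

### 6.6. Proof of Corollary 1

Let $u$ be a $k$-sparse unit vector with $|u^T\bar\mu|\ge\gamma$, where $0<\gamma\le1$. Set $w_0=\gamma u/(2\Lambda)$. Then $q\ge\gamma^2/\Lambda$ and $v\le\gamma^2/(4\Lambda)$. Lemma 1(iv) gives $g(w_0)\le\log2-\gamma^2/(32\Lambda)$, so
$$\min_{Z,B}\mathcal R(Z,B,w_0)\le\frac12-\frac{\gamma^2}{64\Lambda}.$$
Thus the conditions on $w_0$ in (4) hold with $\Lambda'=64\Lambda/\gamma^2$ in place of $\Lambda$.

Put $\gamma_0=1/(3\Lambda^3)$. Draw $\Lambda^{O(1)}k\log(ed/k)/\delta$ initial points, and let $\hat\mu_\pm$ be the class means. By Chebyshev's inequality for the class counts, (20), and Markov's inequality, both classes satisfy
$$\|\hat\mu_\pm-\mu_\pm\|_*\le\gamma_0/2$$
with probability at least $1-\delta/3$. On this event, $b_\pm=w_0^T\hat\mu_\pm$ satisfies the last condition of (4).

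a) Take $\gamma=\gamma_0$ and $k=\min\{d,\lceil(\Lambda')^Ck^*\rceil\}$. Note that $\Lambda'=\Lambda^{O(1)}$ does not depend on $k$. With $J^*=\mathrm{supp}(\theta)$,
$$\|\bar\mu_{J^*}\|\ge\frac{\bar\mu^T\theta}{\|\theta\|}\ge\frac{\|\theta\|}\Lambda\ge3\gamma .$$
So $m=HT_k(\hat\mu_+-\hat\mu_-)$ has $\|m\|\ge2\gamma$. The vector $u=m/\|m\|$ then satisfies $u^T\bar\mu\ge\|m\|-\gamma\ge\gamma$.

b) A uniformly random unit vector has $|u^T\bar\mu|\ge\delta\|\bar\mu\|/(3\sqrt d)$ with probability at least $1-\delta/3$. Take $\gamma=\delta/(3\Lambda\sqrt d)$ and $k=d$.

In either case, apply Theorem 3 with $\Lambda'$, failure probability $\delta/3$, and the least $T$ such that $(\Lambda')^C\rho^T\le\epsilon$. ∎
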